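# Accuracy versus the number of depots in Euclidean vehicle routing with time windows and fixed capacity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the running time of an approximation scheme for Euclidean vehicle routing must depend on the accuracy $\varepsilon$ and the number $m$ of depots. For unit demands, fixed capacity and disjoint time windows in the plane, we give a randomized scheme with running time $2^{O(\sigma\log^4(1/\varepsilon))}n(m+\log n)$, where $\sigma=\min\{m^{1/4}\varepsilon^{-1/2},\varepsilon^{-1}\}$. It allows any number of windows, whether or not vehicles must return to their own depots. Under Gap-ETH, the exponent cannot be reduced to $o(\sigma)$, already for capacity three and one window, when $m$ is constant or a fixed power of $1/\varepsilon$. For a fixed number of depots, the exponent is thus the square root of that for the Traveling Salesman Problem, up to logarithmic factors. Both results extend to every fixed dimension.

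*Keywords:* Capacitated Vehicle Routing Problem, Time Windows, Multiple Depots, Approximation Schemes, Gap-ETH

## 1. INTRODUCTION

The Capacitated Vehicle Routing Problem (CVRP) goes back to Dantzig and Ramser (1959). It asks for the cheapest way to serve $n$ customers from given depots by routes that visit at most $q$ customers each. In the version with time windows (CVRPTW) studied here, every customer is also assigned to one of $p$ disjoint time slots. Such slots are typical of attended home delivery (Hertrich et al., 2019).

Khachay and Ogorodnikov (2019) announced two approximation schemes for the planar CVRPTW with $m$ depots. For fixed $p$ and $q$, the first is doubly exponential in $1/\varepsilon$, and the second runs in time
$$O\big(n^3+m^{O(1/\varepsilon^2)}\exp(O(1/\varepsilon^3))\big).$$
Where must such improvements stop, and how much harder do additional depots make the problem?

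We answer this question up to logarithmic factors in the exponent. For a fixed dimension $d\ge2$, put
$$\sigma=\sigma(\varepsilon,m)=\min\{m^{1/(2d)}\varepsilon^{-1/2},\ \varepsilon^{-1}\}. \tag{1}$$
For every fixed $q$ and arbitrary $p$ and $m$, Theorem 1 gives a randomized scheme with running time
$$2^{O(\sigma^{d-1}\log^{2d}(1/\varepsilon))}\,n(m+\log n).$$
Theorem 2 shows that, under the Gap Exponential Time Hypothesis (Gap-ETH), time $2^{o(\sigma^{d-1})}(n+m)^{O(1)}$ is impossible for $q=3$, $p=1$ and $m=\varepsilon^{-\alpha}$, for each fixed rational $\alpha\ge0$.

In the plane, the exponent is therefore about $\varepsilon^{-1/2}$ for one depot. It grows as the fourth root of the number of depots and stops growing at $m=\varepsilon^{-2}$.

### 1.1 Related work

Haimovich and Rinnooy Kan (1985) gave the first approximation scheme for the planar CVRP with fixed capacity. Asano et al. (1997) reduced its dependence on the accuracy to $(1/\varepsilon)^{O(1/\varepsilon^2)}$, and Cardon et al. (2008) treated several depots. Adamaszek et al. (2010) reduced the single-depot problem to instances with $(q/\varepsilon)^{O(1)}$ customers.

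For arbitrary capacity, quasi-polynomial schemes are due to Das and Mathieu (2015), Jayaprakash and Salavatipour (2023), and Sitters (2025). Song et al. (2016) and Song and Huang (2017) obtained quasi-polynomial schemes with time windows. We know of no earlier scheme with dependence $2^{o(1/\varepsilon)}$, even for $q=3$, one depot and no windows. Nor do we know of an earlier matching lower bound for fixed capacity.

For the Euclidean Traveling Salesman Problem (TSP), Kisfaludi-Bak et al. (2021) showed that the optimal dependence is $2^{\Theta(1/\varepsilon^{d-1})}$ under Gap-ETH. Our lower bound follows their plan of combining Gap-ETH with the grid embeddings of de Berg et al. (2018b). Its combinatorial gadgets are in the tradition of planar exact-cover reductions (Dyer and Frieze, 1986). The additional difficulty is that the cost of a route depends on its position relative to the depots.

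Our scheme borrows the radial lower bound and the distinction between outer and inner parts from Haimovich and Rinnooy Kan, and the random dissection from Arora (1998). Lemma 2 is an analogue of the packing property of optimal tours used by de Berg et al. (2018a). The short groups in Lemma 4 correspond to the badly cut objects of Cohen-Addad et al. (2019).

Section 2 states the problem. Section 3 presents the scheme, Section 4 proves the lower bound, and Section 5 lists what remains open.

## 2. PROBLEM STATEMENT

An instance consists of a set $X$ of $n$ customers and a set $Y$ of $m$ depots in $\mathbb R^d$, a capacity $q\ge2$, and a window $t(x)\in\{1,\dots,p\}$ for each customer. Customers have unit demand and may share a location.

A *feasible route* starts at a depot, visits at most $q$ customers in nondecreasing order of their windows, and ends at a depot. As in Khachay and Ogorodnikov (2019), the two depots may differ in CVRPTW1 and must coincide in CVRPTW2. The goal is to visit every customer once at minimum total length, denoted by $\mathrm{OPT}$. All our arguments apply to both settings.

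We use the following conventions.

(i) Hidden constants depend only on $d$ and $q$. Running times count operations on real numbers, including square roots, logarithms and rounding. We write $|xz|$ for the distance between $x$ and $z$.

(ii) The distance from $x$ to its nearest depot is $r(x)$. We assume $r(x)>0$, since a customer at a depot can be served for free.

(iii) A *group* is a nonempty set $S$ of at most $q$ customers. It is *full* if $|S|=q$. Its cost $c(S)$ is the length of a shortest feasible route serving exactly $S$. This cost is computable in time $O(m)$ and does not increase when customers are removed. We regard a solution as a partition of $X$ into groups.

(iv) We put $\rho(S)=\max_{x\in S}r(x)$ and define the *excess* of $S$ by
$$e(S)=c(S)-\frac2q\sum_{x\in S}r(x).$$
Regrouping a set of customers changes its total cost and its total excess by the same amount.

**Lemma 1.** *Let $S$ be a group and $x,z\in S$.*

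*(a) $c(S)\ge r(x)+|xz|+r(z)$.*

*(b) If $S$ is full, then $e(S)\ge\frac2q\operatorname{diam}S$. Otherwise $e(S)\ge c(S)/q$. In both cases $\operatorname{diam}S\le q\,e(S)$.*

*(c) $c(S)\le2r(x)+(q+1)\operatorname{diam}S$. If $S$ is full, then $e(S)\le(q+1)\operatorname{diam}S$.*

*Proof.* Part (a) is the triangle inequality.

For a full group, averaging (a) over all pairs shows that $e(S)$ is at least the mean pairwise distance. The pairs that meet a fixed diametral pair have total length at least $(q-1)\operatorname{diam}S$, which gives the first bound in (b). The second follows from $c(S)\ge2\rho(S)$.

For (c), go from the depot nearest to $x$ to the location of $x$, visit $S$ in time order, and return the same way. For the bound on the excess, choose $x$ with the smallest $r(x)$. ∎

In particular, excess is nonnegative, and $\sum_{x\in X}r(x)=O(\mathrm{OPT})$.

## 3. APPROXIMATION SCHEME

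Assume that $\varepsilon\le1/(2\sqrt d)$ and put $L=\log_2(1/\varepsilon)$. The scheme rests on three points.

(i) Only the excess has to be optimized. In an optimal solution, groups of comparable excess cannot crowd together.

(ii) Apart from $O(L\sigma^d)$ *outer* groups, the total excess is $O(\varepsilon\sigma)\mathrm{OPT}$. On this part we can afford a relative error of about $1/\sigma$.

(iii) In a random dissection, about $\sigma^{d-1}$ groups per cell suffice both to achieve this error and to keep the outer groups. The value (1) balances these two requirements.

Fix an optimal solution $\mathcal S$. Sums over $\delta$ below run over powers of two.

**Lemma 2.** *For any cube of side $\delta$, only $O(1)$ groups $S\in\mathcal S$ with $\delta/2<e(S)\le\delta$ have a customer in the cube.*

*Proof.* Suppose there are $k$ such groups. By Lemma 1(b), their customers lie in a cube of side $O(\delta)$. Cut it into $j^d$ equal subcubes and form as many full groups as possible within each. Fewer than $qj^d$ customers remain. Divide them into full groups and at most one non-full group.

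A non-full group arises only if one of the original groups was not full. In that case $r=O(\delta)$ throughout the cube, by Lemma 1(b), so the new non-full group has excess $O(\delta)$. Optimality and Lemma 1(c) now give
$$k\delta/2\le C(k\delta/j+j^d\delta)$$
for a constant $C$. Taking $j=\lceil4C\rceil$ yields $k=O(1)$. ∎

**Lemma 3.** *One can designate $O(L\sigma^d)$ groups of $\mathcal S$ as outer so that the remaining, inner, groups have total excess $O(\varepsilon\sigma)\mathrm{OPT}$.*

*Proof.* If $\sigma=1/\varepsilon$, declare all groups inner. Otherwise put $\theta=\varepsilon\sigma<1$. By (1), $m\theta^{-d}=\sigma^d$.

Call $S$ *wide* if $e(S)>\theta\rho(S)$. The other groups have total excess at most $\theta\,\mathrm{OPT}$. Consider the wide groups with $R/2<\rho(S)\le R$. Their customers lie in $m$ cubes of side $2R$. Comparing a group with its singletons gives $e(S)\le c(S)\le2qR$. By Lemma 2, the number of these groups is
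$$\sum_{\theta R/2<\delta<4qR}O\big(m\lceil R/\delta\rceil^d\big)=O(\sigma^d).$$

Let $r_{\max}=\max_x r(x)$, and declare outer the wide groups with $\rho(S)\ge\varepsilon^{d+1}r_{\max}$. There are $O(L\sigma^d)$ of them. Summing a geometric series, the other wide groups have total excess $O(\sigma^d\varepsilon^{d+1}r_{\max})=O(\varepsilon)\mathrm{OPT}$. ∎

Put $\Delta=r_{\max}/\varepsilon$. Take nested grids of sides $\Delta,\Delta/2,\Delta/4,\dots$, shifted by one uniformly random vector of $[0,\Delta)^d$. Their half-open cubes are called *cells*. A grid *splits* a group if the group meets two of its cells. Clearly,
$$\Pr[\text{the grid of side }D\text{ splits }S]\le \frac{d\operatorname{diam}S}{D}=O\Big(\frac{e(S)}D\Big). \tag{2}$$

An *atom* is a maximal cell that contains a customer and has side at most $\varepsilon r(x)$ for each of its customers $x$. The atoms partition $X$. If $x$ lies in an atom of side $a$, then
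$$\varepsilon r(x)/4<a\le\varepsilon r(x). \tag{3}$$
Indeed, the parent cell contains a customer $z$ with $r(z)<2a/\varepsilon$, and $r(x)\le r(z)+2\sqrt d\,a$.

An atom is *dense* if it has more than $\varepsilon^{-d-1}$ customers. For a cell $Q$ of side $D$ that is an atom or an ancestor of one, let $A(Q)$ consist of the customers $x\in Q$ that lie in non-dense atoms and satisfy $r(x)\ge\varepsilon D$. Inequality (3) has two consequences.

- **(A1)** We have $|A(Q)|=\varepsilon^{-O(1)}$, because the atoms that meet $A(Q)$ have side greater than $\varepsilon^2D/4$.
- **(A2)** Only $O(L)$ ancestors $Q'$ of $Q$ satisfy $A(Q')\cap Q\ne\emptyset$, because such an ancestor has side less than $4D/\varepsilon^2$.

A group is *local* if it lies in one atom. A nonlocal group is *owned* by the smallest cell containing it, if there is one. A solution is *$k$-light* if every nonlocal group has an owner $Q$ and is contained in $A(Q)$, and no cell owns more than $k$ groups.

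Let $s$ be the power of two with $L^2\sigma\le s<2L^2\sigma$.

**Lemma 4.** *For some $k=O(s^{d-1})$, with probability at least $1/2$ there is a $k$-light solution of cost $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* We modify $\mathcal S$ in four steps. To *detach* a customer $x$ means to remove it from its group and serve it alone. For this we charge $2r(x)$, which bounds the increase in cost.

*Step 1: large owners.* Detach $x$ from $S\in\mathcal S$ if $S$ is split by the coarsest grid of side at most $r(x)/\varepsilon$. That side exceeds $r(x)/(2\varepsilon)$, so by (2) the expected charge is $O(\varepsilon e(S))$. The expected total is $O(\varepsilon)\mathrm{OPT}$.

If $x$ is not detached, then $S$ lies in a cell of side at most $r(x)/\varepsilon$. By Lemma 1(c),
$$e(S)=O(r(x)/\varepsilon). \tag{4}$$

*Step 2: dense atoms.* From each nonlocal $S\in\mathcal S$, detach all remaining customers $x$ that lie in dense atoms.

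First suppose $e(S)\le\varepsilon^2r(x)$. By (3), $S$ can be nonlocal only if it is split by the finest grid of side greater than $\varepsilon r(x)/4$. This has probability $O(\varepsilon)$, so the expected charge is $O(\varepsilon r(x))$.

For the other case, fix a dense atom of side $a$. By (3) and (4), the groups concerned satisfy $\varepsilon a<e(S)=O(a/\varepsilon^2)$. Lemma 2 bounds their number by $\sum_\delta O(\lceil a/\delta\rceil^d)=O(\varepsilon^{-d})$. The atom has more than $\varepsilon^{-d-1}$ customers, with values of $r$ within a factor four of each other. The charge is therefore $O(\varepsilon)$ times the sum of $r$ over the atom.

The expected total is again $O(\varepsilon)\mathrm{OPT}$. Write $S'$ for what remains of $S$. Every nonlocal $S'$ now has an owner $Q$ and is contained in $A(Q)$. It remains to bound the number of groups per owner.

*Step 3: long, outer and non-full groups.* Let $S'$ have an owner $Q$ of side $D$. Call it *short* if $e(S)\le D/s$, and *long* otherwise. Its customers lie within distance $q\,e(S)$ of one of the $d$ hyperplanes bisecting $Q$. Also, $e(S)=O(D/\varepsilon^2)$ by (3) and (4). By Lemma 2, the number of long groups owned by $Q$ is
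$$\sum_{D/s<\delta\le O(D/\varepsilon^2)}O\big(\lceil D/\delta\rceil^{d-1}\big)=O(s^{d-1}+L)=O(s^{d-1}).$$
We keep these groups.

If the owner of $S'$ has side $D$, then the grid of side $D/2$ splits $S$. This has probability $O(e(S)/D)$. Moreover, $\varepsilon r(x)/4<D\le r(x)/\varepsilon$ for some $x\in S$. Thus $D$ ranges over $O(L)$ values that do not depend on the shift. Summing over $D\ge s\,e(S)$ gives
$$\Pr[S'\text{ is short}]=O(1/s),\qquad \mathbb E\big[D\cdot\mathbf 1_{S'\text{ is short}}\big]=O(L\,e(S)). \tag{5}$$

We also keep the short remainders of outer groups. Their expected number over all cells is $O(L\sigma^d/s)=O(s^{d-1})$.

If $S$ is inner and $S'$ is short and not full, we detach all customers of $S'$. By Lemma 1, the charge is
$$O(e(S'))\le O\Big(e(S)+\sum_{x\in S\setminus S'}r(x)\Big).$$
The second term is at most a constant times the earlier charges. By (5) and Lemma 3, the first terms have expected sum $O(\varepsilon)\mathrm{OPT}$.

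*Step 4: short full inner groups.* Suppose a cell $Q$ of side $D$ owns $g>s^{d-1}$ such groups. Dissolve them and regroup their customers from the atoms upwards. Each cell forms as many full groups as it can and passes fewer than $q$ customers to its parent. Nothing is left over at $Q$, since the number of customers is divisible by $q$. We do this separately for each such $Q$ and never dissolve a new group.

In one regrouping, a cell that is not an atom forms fewer than $2^d$ groups. It owns each of them, since no child supplies $q$ customers. Their customers belong to $A(Q)$, and hence to the set $A(\cdot)$ of the new owner. By (A2), a cell acquires $O(L)$ new groups over all regroupings.

We bound the new excess by Lemma 1(c).

- Groups formed in atoms contribute $O(\varepsilon)\mathrm{OPT}$ over all regroupings, by (3).
- Groups formed in other cells of side at most $D/s$ contribute $O(gD/s)$.
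- All customers involved lie within $qD/s$ of the bisecting hyperplanes of $Q$. For $D'>D/s$, they meet $O((D/D')^{d-1})$ cells of side $D'$. Those that are not atoms contribute $O(Ds^{d-2})=O(gD/s)$, and there are $O(L)$ values of $D'$.

Apart from the first item, the cost thus increases by $O(LD/s)$ per dissolved group. By (5) and Lemma 3, the expected total is
$$O(L^2/s)\cdot O(\varepsilon\sigma)\,\mathrm{OPT}=O(\varepsilon)\mathrm{OPT}.$$

Each cell now owns $O(s^{d-1})$ groups besides the short remainders of outer groups. Apply Markov's inequality to the number of these remainders and to the sum of all charges, each with failure probability $1/4$. ∎

**Lemma 5.** *Given the grids and $k\ge1$, one can compute in time $2^{O(kL^2)}n(m+\log n)$ a solution whose cost is at most $1+O(\varepsilon)$ times that of any $k$-light solution.*

*Proof.* Keep the atoms and those of their ancestors $Q$ with $A(Q)\ne\emptyset$. Under the parent relation of the grids, these cells form a forest. By (3), each customer accounts for $O(L)$ of them, so the forest can be built by listing and sorting $O(nL)$ cells.

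Let $X(Q)$ be the set of customers in the atoms of the subtree of $Q$. A customer of $A(Q)$ belongs to $A(Q')$ for every cell $Q'$ between its atom and $Q$. Hence $A(Q)\subseteq X(Q)$, and every group of a $k$-light solution belongs to a single tree.

In such a solution, let $B_Q$ consist of the customers of $X(Q)$ whose groups are not contained in $X(Q)$. These groups are owned by proper ancestors of $Q$. Thus $B_Q\subseteq A(Q)$, and (A2) gives $|B_Q|\le K$ for some $K=O(kL)$. At a root, $B_Q$ is empty.

For every $B\subseteq A(Q)$ with $|B|\le K$, we compute a grouping of $X(Q)\setminus B$ with cost $F(Q,B)$. In an atom, we form arbitrary full groups and at most one non-full group. By Lemma 1 and (3), all groups within an atom have the same cost up to a factor $1+O(\varepsilon)$. We use the fewest possible groups, so we lose at most this factor.

For a cell $Q$ with children $Q_i$ in the forest, put
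$$F(Q,B)=\min\Big\{\sum_iF(Q_i,B_i)+\mathrm{OPT}\Big(\bigcup_iB_i\setminus B\Big)\Big\}.$$
The minimum is over all entries of the children with $B\subseteq\bigcup_iB_i$. The last term is the optimum for a set of $O(K)$ customers, and dynamic programming over subsets finds it in time $2^{O(K)}m$.

By induction, $F(Q,B_Q)$ is at most $1+O(\varepsilon)$ times the cost of the groups of the light solution contained in $X(Q)$. We output the union of the groupings for $B=\emptyset$ at the roots. By (A1), each table has $2^{O(KL)}$ entries, which gives the time bound. ∎

Combining Lemmas 4 and 5 and rescaling $\varepsilon$ by a constant proves our first result.

**Theorem 1.** *Fix $d\ge2$ and the capacity $q$. For $0<\varepsilon\le1/2$, any number of disjoint time windows and any number $m$ of depots, a $(1+\varepsilon)$-approximate solution of CVRPTW1 or CVRPTW2 in $\mathbb R^d$ can be found with probability at least $1/2$ in time*
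$$2^{O(\sigma^{d-1}\log^{2d}(1/\varepsilon))}\,n(m+\log n).$$

For a fixed number of depots in the plane, this is $2^{O(\varepsilon^{-1/2}\log^4(1/\varepsilon))}n\log n$.

## 4. LOWER BOUND

We use randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its bounded-occurrence form, which follows by the reduction of Papadimitriou and Yannakakis (1991). Consider 3-CNF formulas with $\nu$ clauses and $O(1)$ occurrences of each variable. The hypothesis says that, for some $\gamma>0$, no bounded-error algorithm running in time $2^{o(\nu)}$ distinguishes satisfiable formulas from those in which every assignment falsifies at least $\gamma\nu$ clauses.

Throughout this section, $q=3$, $p=1$ and $h=\lceil\nu^{1/(d-1)}\rceil$. The reduction has three stages.

(i) We express the formula as an orientation problem on a graph drawn in a grid of side $O(h)$.

(ii) We place customers along the drawing so that all valid orientations give solutions of exactly the same cost, although the distances to the depots vary.

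(iii) We show that every group not corresponding to an orientation adds a constant to this cost.

A *network* is a graph, possibly with parallel edges, with two kinds of vertices. An orientation satisfies a *counter* with label $b$ if exactly $b$ edges enter it. It satisfies a *switch* if all its edges enter it or all leave it. A network is *reduced* if every vertex is a counter of degree one with label 0 or 1, a counter of degree three with label 1 or 2, or a switch of degree three.

**Lemma 6.** *From the formula one can construct in polynomial time a reduced network $H$, drawn in an integer grid of side $O(h)$ in $\mathbb R^d$ with its edges as internally disjoint grid paths, such that:*

*(a) if the formula is satisfiable, some orientation satisfies all vertices;*

*(b) if an orientation leaves $j$ vertices unsatisfied, some assignment falsifies only $O(j)$ clauses.*

*Proof.* Call three parallel edges a *cable*. Represent each variable by a switch, which is true when its edges leave it. Represent each clause by a counter with label 9. Join the counter by cables to its variables and to two private switches of degree three. For a negative literal, insert a switch of degree six into the cable, which reverses its direction. Each true literal contributes 3 to the counter, and the private switches together contribute 0, 3 or 6. So the counter can be satisfied exactly when the clause is true.

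If $d=2$, place the vertices in a row and give each cable its own horizontal track and two vertical tracks. This takes a grid of side $O(\nu)$. At each crossing, end the four pieces of cable at four new switches. Join these to a central counter with label 9, using one cable each from the left and right and two cables each from above and below. Let $x,x',y,y'\in\{0,1\}$ be the respective truth values of these switches. The counter requires
$$x+x'+2(y+y')=3,$$
which is equivalent to $x+x'=y+y'=1$. Thus both cables keep their directions through the crossing.

We now replace each vertex by a planar gadget of bounded size that admits exactly the same orientations of the external edges.

*Switches.* All their degrees are multiples of three. Start with one cubic switch. To add three external edges, end one external edge at a new cubic switch and attach two further cubic switches to it. Adjacent switches have opposite states, so all switches carrying external edges have the same state.

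*A counter of degree four with label 2.* Use a four-cycle of cubic counters with labels $1,2,1,2$. The labels sum to six, so exactly two external edges must enter. Conversely, any two entering edges leave demands on the cycle equal to $(1,1,1,1)$, to $(0,2,0,2)$, or to a permutation of $(0,1,1,2)$. Each of these is realized by an orientation of the cycle.

*A general counter with label $b$.* Run its edges as parallel strands through a bubble-sort network, in which each comparator is the preceding gadget. End the first $b$ strands at leaves with label 1 and the others at leaves with label 0. A comparator preserves the number of strands directed towards the leaves and permits any arrangement of them. Hence the gadget admits exactly the patterns with $b$ entering edges.

For $d=2$, refining the grid by a constant factor makes room for these gadgets. For $d\ge3$, no crossings were introduced and $H$ has $O(\nu)$ edges. The constructive Cube Wiring Theorem of de Berg et al. (2018b) embeds every connected graph with $O(\nu)$ edges as a minor of a $d$-dimensional grid of side $O(\nu^{1/(d-1)})$. Apply it after subdividing parallel edges and temporarily connecting the components. Since $H$ has maximum degree three, its minor model contains the required drawing.

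Part (a) holds by construction. For (b), every vertex of $H$ belongs to the gadget of a variable, a clause, a negation or a crossing, and so concerns $O(1)$ clauses. Read an assignment from the variable gadgets, choosing arbitrarily where a gadget is not satisfied. A clause is true whenever all vertices concerning it are satisfied. ∎

**Depots.** Let $1\le\mu\le h$ be an integer. Tile a box containing the drawing by $\mu^d$ equal cubes of even integer side $O(h/\mu)$, with walls at half-integer coordinates. Put a depot at the centre of each cube. It is a nearest depot for every point of that cube. Grid points are at distance at least $1/2$ from the walls, and grid edges are at distance at least $1/2$ from the depots.

**The drawing.** Fix a sufficiently small constant $\eta>0$. Redraw $H$ inside the disjoint balls of radius $1/5$ around its grid points and wall crossings, so that its edges become smooth, internally disjoint curves with two properties.

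- Each wall is crossed along a straight piece that makes an angle of $30^\circ$ with it.
- At each cubic vertex, the edges begin with straight pieces forming the letter T. Its stem points away from the nearest depot, up to an angle $\eta$.

Finitely many local templates suffice, since the stem directions can be taken from a finite set. Now magnify the picture by a constant $\Lambda$, sufficiently large in terms of $\eta$ and the templates.

After magnification, $r\ge\Lambda/4$ on the drawing. Within distance 20 of any of its points, the drawing is a piece of a line or of a T, up to an error $\eta$. In the same neighbourhood, and on each side of a wall, $r$ is within $\eta$ of an affine function with unit gradient.

**Customers.** Place *posts* at the vertices, at the wall crossings and along the edges. The first post after a cubic vertex is at distance 5 on each arm of the T and at distance $9/4$ on the stem. All other consecutive posts are at distance $6\pm\eta$, which is possible for large $\Lambda$. The segment between consecutive posts is a *link*. Each link lies in a single closed cube of the tiling.

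A counter with label $b$ receives $b$ customers, a switch receives three, and every other post receives one. Give a post $a$ the *price* $\pi(a)=0$ if it is a cubic vertex, and $\pi(a)=1$ otherwise.

On each link $aa'$, put a *pair* of customers at one point $u$. Define $u$ and its price by
$$|ua|=\frac12\Big(|aa'|+\frac{r(a')-r(a)}3+\pi(a)-\pi(a')\Big),$$
$$2\pi(u)+\pi(a)=|ua|+\frac{r(a)-r(u)}3. \tag{6}$$
The choice of $u$ makes (6) hold also with $a'$ in place of $a$. The right side of (6) is exactly the excess of the pair together with one customer at $a$. This is true in both settings, because $u$ and $a$ have a common nearest depot.

Each customer has the price of its location. Define the *slack* of a group $S$ as $e(S)-\sum_{x\in S}\pi(x)$. The cost of any solution is its total slack plus
$$\Phi=\sum_{x\in X}\Big(\frac23r(x)+\pi(x)\Big).$$

Call a group *regular* if it consists of a pair and one customer at an end of its link, or of the three customers at a switch. Regular groups have slack exactly zero.

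**Lemma 7.** *Every group that is not regular has slack at least $1/5$.*

*Proof.* All numerical values in this proof hold up to $O(\eta)$.

On a link of length 6, let $g\in[-1,1]$ be the slope of $r$ from $a$ towards $a'$. Then $|ua|=3+g$ and $\pi(u)=1-g^2/6$.

At a cubic vertex $J$, use coordinates in the plane of the T, with the stem along the second axis. Then $r-r(J)$ is the second coordinate. The five nearest locations, which we call the *core*, are as follows.

| Location | Position | Price |
|---|---|---|
| vertex $J$ | $(0,0)$ | $0$ |
| pair $U$ | $(0,1)$ | $1/3$ |
| pairs $V_\pm$ | $(\pm2,0)$ | $1$ |
| post $P$ | $(0,9/4)$ | $1$ |

The next locations are the posts $(\pm5,0)$ and the pairs $(\pm8,0)$ and $(0,25/4)$.

All prices are at most 1. By Lemma 1(b), a non-full group has excess at least $\Lambda/6$, so its slack is large. A full group of diameter at least 5 has slack at least $10/3-3=1/3$.

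We claim that two distinct locations are at distance at least 5 unless they are consecutive in the drawing or lie in the same core. Near a cubic vertex, this follows from the listed coordinates. Elsewhere, we only need to check two pairs on opposite sides of a post. Their distance is $6+g_1+g_2$, where both slopes are measured away from the post. Off the walls, $g_1+g_2=0$. At a wall with unit normal $N$, the two gradients of $r$ are mirror images $G$ and $G-2(G\cdot N)N$. If $w$ is the unit direction of the edge, then
$$|g_1+g_2|=2|G\cdot N|\,|w\cdot N|\le2\sin30^\circ=1.$$
This proves the claim.

Consequently, a full group of smaller diameter is regular or lies within a core. By Lemma 1(a), a group with two customers at $x$ and one at $z$ has slack at least
$$f(x,z)=|xz|+\frac{r(z)-r(x)}3-2\pi(x)-\pi(z).$$
The values in a core are as follows. In the last row, $z=V$ means the opposite arm.

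| $f(x,z)$ | $z=J$ | $z=U$ | $z=V$ | $z=P$ |
|---|---|---|---|---|
| $x=J$ | $0$ | $1$ | $1$ | $2$ |
| $x=U$ | $0$ | – | $\sqrt5-2$ | $0$ |
| $x=V$ | $0$ | $\sqrt5-2$ | $1$ | $(\sqrt{145}-9)/4$ |

The zero entries are the regular groups. All other entries are at least $\sqrt5-2$.

Finally, let a group occupy three distinct locations $x,x',z$ of a core. Averaging Lemma 1(a) over $xz$ and $x'z$ bounds its slack below by $(f(x,z)+f(x',z))/2$. Choose $z=P$ if $P$ is present, and any $z\ne J$ otherwise. By the table, the average is at least $\sqrt5-2$. Since $\sqrt5-2>1/5$, the lemma holds for small $\eta$. ∎

**Lemma 8.** *If the formula is satisfiable, then $\mathrm{OPT}=\Phi$. If every assignment falsifies at least $\gamma\nu$ clauses, then $\mathrm{OPT}\ge\Phi+\Omega(\nu)$, and hence $\mathrm{OPT}\ge(1+\Omega(\mu/h^2))\Phi$.*

*Proof.* Take an orientation satisfying all vertices and direct each link along its edge. Group each pair with a customer at the head of its link. At every switch that no edge enters, group its three customers together. This partitions $X$ into regular groups, so the cost is $\Phi$. By Lemma 7, it is optimal.

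Conversely, a solution of cost $\Phi+\tau$ has at most $5\tau$ irregular groups. Whenever a pair lies in a regular group, direct its link towards the third customer. If all customers in the interior of an edge of $H$ lie in regular groups, then exactly one link enters each interior post. All links of that edge therefore agree, and they orient the edge. Orient the remaining edges arbitrarily.

A vertex is satisfied unless it, or an incident edge, carries a customer of an irregular group. So $O(\tau)$ vertices are unsatisfied. In the second case of the lemma, Lemma 6(b) then gives $\tau=\Omega(\nu)=\Omega(h^{d-1})$.

There are $O(h^d)$ customers, each with $r(x)=O(h/\mu)$. Hence $\Phi=O(h^{d+1}/\mu)$, which gives the relative gap. ∎

The locations can be computed in polynomial time to within $1/n$, and $\Phi$ to within 1. Rounding the locations to rational points with this precision changes the cost of every solution by $O(1)$. This does not affect the gap $\Omega(\nu)$.

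**Theorem 2.** *Assume randomized Gap-ETH. Fix $d\ge2$ and a rational $\alpha\ge0$, and let $\sigma=\sigma(\varepsilon,\varepsilon^{-\alpha})$. No algorithm, given $\varepsilon$ and an instance in $\mathbb R^d$ with $q=3$, one time window and at most $\varepsilon^{-\alpha}$ depots, finds a $(1+\varepsilon)$-approximate solution with probability at least $1/2$ in time $2^{o(\sigma^{d-1})}(n+m)^{O(1)}$. This holds for both CVRPTW1 and CVRPTW2.*

*Proof.* We may assume $\alpha\le d$, so that $\sigma=\varepsilon^{-(d+\alpha)/(2d)}$. Given a formula, choose a rational $\varepsilon$ with $Ch\le\sigma\le2Ch$, where $C$ is a large constant. Build the instance with $\mu=\min\{h,\lfloor\varepsilon^{-\alpha/d}\rfloor\}$. It has $\mu^d\le\varepsilon^{-\alpha}$ depots.

If $\mu=h$, then $\mu/h^2\ge C/\sigma\ge C\varepsilon$. Otherwise,
$$\frac{\mu}{h^2}\ge\frac{C^2\varepsilon^{-\alpha/d}}{2\sigma^2}=\frac{C^2\varepsilon}2.$$
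For large $C$, a $(1+\varepsilon)$-approximation therefore separates the two cases of Lemma 8. Running the assumed algorithm twice does so with error at most $1/4$, in time $2^{o(h^{d-1})}\nu^{O(1)}=2^{o(\nu)}$. This contradicts Gap-ETH. ∎

In the plane, this excludes the dependence $2^{o(1/\sqrt\varepsilon)}$ for one depot and $2^{o(1/\varepsilon)}$ for $\varepsilon^{-2}$ depots.

## 5. CONCLUSION

For fixed capacity and dimension, the Euclidean CVRPTW can be approximated in time exponential in
$$\min\{m^{1/(2d)}\varepsilon^{-1/2},\ \varepsilon^{-1}\}^{d-1},$$
up to logarithmic factors in the exponent. Under Gap-ETH, this exponent is necessary for capacity three. Neither the number of disjoint windows nor the obligation to return to the starting depot affects it.

Three questions remain open here. The two bounds differ by the factor $\log^{2d}(1/\varepsilon)$ in the exponent, which the patching technique of Kisfaludi-Bak et al. (2021) may help to remove. The lower bound is proved only for $q=3$, although we expect it for every fixed $q\ge3$. Finally, unbounded capacity includes the TSP, so the planar single-depot exponent must rise from about $\varepsilon^{-1/2}$ to at least $\varepsilon^{-1}$ as $q$ grows. We do not know how fast it rises.
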